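# Newton's method with feasible inexact projections and cuts for constrained generalized equations under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the Newton method with feasible inexact projections of de Oliveira, Ferreira and Silva for constrained generalized equations. We choose the Newton point by minimizing a model that penalizes the violation of cuts obtained from earlier projections. The derivative is assumed Lipschitz continuous, the set-valued part need only have closed graph, and metric regularity is replaced by a local error bound that allows nonisolated solutions. For projection tolerances with supremum below one, every sequence started near the reference solution converges at least R-linearly to a solution. If the tolerances decay polynomially, the error after $k$ iterations is $O(k^{-\gamma k})$ for some $\gamma>0$. Up to the value of $\gamma$, this is the best worst-case rate among deterministic rules that learn the constraint set only by projecting Newton points. The convergence radius and the constants come from a compactness argument and are not explicit.

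**Keywords** Constrained generalized equations · Newton's method · Feasible inexact projection · Error bound · Cutting planes · Local convergence

**Mathematics Subject Classification** 65K15 · 49M15 · 90C30

## 1 Introduction

Since the work of Robinson [23], generalized equations have served as a common format for systems of equalities and inequalities, complementarity problems and variational inequalities; see [10]. We study the constrained problem

$$x\in C,\qquad f(x)+F(x)\ni 0, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R^m$ is continuously differentiable, $F:\Omega\rightrightarrows\mathbb R^m$ has closed graph, and $C\subset\Omega$ is closed and convex. We write $S$ for the set of zeros of $f+F$, and $X:=S\cap C$ for the solution set of (1).

Following Josephy [13], a Newton point at $x_k$ is a point $y_k$ such that

$$f(x_k)+f'(x_k)(y_k-x_k)+F(y_k)\ni 0. \tag{2}$$

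The Newton-InexP method of de Oliveira, Ferreira and Silva [8] takes for $x_{k+1}$ a feasible inexact projection of $y_k$ onto $C$, with tolerance $\theta_k$. Their main result [8, Theorem 2] assumes that $f'$ is Lipschitz continuous and $\sup_k\theta_k<1/2$, and it has two parts. Under metric regularity at a solution $x_*$, *some* choice of Newton points gives convergence, but the proof uses the unknown $x_*$ to make this choice. Under strong metric regularity, the Newton point near $x_*$ is unique. In that case, however, $x_*$ is isolated in $S$, so locally the constraint does not help to determine the solution. Later papers treat quasi-Newton and secant variants [1,7] or enlarge the convergence radius [22], again under metric or strong regularity.

In this paper, we replace these regularity assumptions by the error bound

$$d(y,X)\le\kappa\big[d(0,f(y)+F(y))+d(y,C)\big]\quad\text{whenever }\|y-x_*\|\le a. \tag{3}$$

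This condition is weaker than strong metric regularity. It allows $X$ to be a nonisolated proper subset of $S$, and it does not require (2) to be solvable. Our method selects $y_k$ by minimizing a model built from the linearization and from cuts supplied by earlier projections. Each iteration uses one linearization and at most one inexact projection, and no constant of the problem is needed. Assuming (3), Lipschitz continuity of $f'$ and $\sup_k\theta_k<1$, we prove the following local results.

- Every generated sequence converges R-linearly to a solution.
- The convergence is multi-step superlinear if $\theta_k\to0$, and the error is $O(k^{-\gamma k})$ if $\theta_k$ decays polynomially.
- Under metric regularity, the selected points solve (2). The method is then Newton-InexP with a selection rule that does not use $x_*$.

We also show that no deterministic rule for selecting solutions of (2), if it sees $C$ only through their projections, guarantees a relative error below $(9k)^{-2k}$.

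The closest earlier results are the following. Fischer [12] and Lee and Wright [16] treat generalized equations with nonisolated solutions, but without a constraint handled by projections. For $F\equiv\{0\}$, Levenberg–Marquardt methods converge quadratically if $C$ is included in the subproblem, or if it is handled by projections under an error bound that forces $S\subset C$ locally [14]. Under error bounds of the type (3), the projected methods of [2,3] converge R-linearly.

Accumulating cuts goes back to Kelley [15]. Pang used the halfspaces generated by exact projections to obtain multi-step superlinear convergence for transversal convex sets [19], and extended the strategy to transversal super-regular sets [20]. We borrow from him this use of projections and the comparison of cuts with nearly parallel normals. Rates of the form $k^{-\gamma k}$ are familiar in one variable from Radzik's analysis of Newton's method [21].

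The main difficulty here is that $S$ can be an arbitrary closed set. Fejér monotonicity is then unavailable, and alternating projections can stall in spite of an error bound [11]. Our substitute is a geometric lemma proved by induction on the dimension.

Section 2 contains the notation and this lemma. Section 3 describes the method and states the main theorem, which is proved in Sect. 3.1; its sharpness is discussed in Sect. 3.2. Section 4 gives an application, and Sect. 5 some final remarks.

## 2 Notation and auxiliary results

Norms are Euclidean. The open and closed balls are denoted by $B_\delta(x)$ and $B_\delta[x]$, and $d(x,\emptyset)=+\infty$. We write $P_C$ for the exact projection onto $C$ and $N_C(x)$ for the normal cone. The partial linearization of $f+F$ and the two residuals are

$$L_{f+F}(x,y):=f(x)+f'(x)(y-x)+F(y),$$

$$R(y):=d(0,f(y)+F(y)),\qquad R_x(y):=d(0,L_{f+F}(x,y)).$$

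Because $F$ has closed graph, $X$ is closed, and $R$ and $R_x$ are lower semicontinuous on $\Omega$. If $f'$ is $L$-Lipschitz on a ball containing $x$ and $y$, Taylor's formula gives

$$R_x(y)\le R(y)+\tfrac L2\|y-x\|^2,\qquad R(y)\le R_x(y)+\tfrac L2\|y-x\|^2. \tag{4}$$

**Definition 1** Let $G$ have closed graph and let $0\in G(x_*)$. The mapping $G$ is *metrically regular* at $x_*$ for $0$ if, for some $\kappa'>0$, we have $d(y,G^{-1}(u))\le\kappa' d(u,G(y))$ for all $(y,u)$ near $(x_*,0)$. It is *strongly metrically regular* there if, in addition, $G^{-1}$ has a single-valued localization around $(0,x_*)$. It is *metrically subregular* there if the inequality holds for $u=0$ and all $y$ near $x_*$.

**Remark 1** By the Lyusternik–Graves theorem [10, Sect. 3F], metric regularity of $L_{f+F}(x_*,\cdot)$ at $x_*$ for $0$ implies metric regularity, and hence subregularity, of $f+F$. If $f+F$ is metrically subregular at $x_*\in X$ for $0$, then (3) holds for some $\kappa$ and $a$ if and only if, for some $\kappa''$,

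$$d(z,X)\le\kappa''d(z,C)\quad\text{for all }z\in S\text{ near }x_*. \tag{5}$$

Necessity is clear. Conversely, applying (5) to a point of $S$ nearest to $y$ gives $d(y,X)\le(1+\kappa'')d(y,S)+\kappa''d(y,C)$. Property (5) is the subtransversality of $S$ and $C$.

The next definition isolates the properties of the cuts that our method will produce.

**Definition 2** Let $c>0$, $K\ge1$ and $\delta\ge0$. A *$(c,K,\delta)$-chain* in $\mathbb R^n$ is a finite or infinite sequence $(y_j,w_j,t_j,\ell_j)_{j\ge0}$, where $y_j,w_j\in\mathbb R^n$, $t_j>0$, and $\ell_j$ is an affine function whose gradient $\nu_j$ has norm at most one, such that:

- (C1) $\|y_j-w_j\|\le t_j$ and $\ell_j(y_j)\ge ct_j$;
- (C2) $\ell_i(w_j)\le0$ for all $i,j$;
- (C3) $\ell_i(y_j)\le\delta t_j$ for all $i<j$;
- (C4) $\|y_{j+1}-y_j\|\le Kt_j$ and $t_{j+1}\le Kt_j$.

**Lemma 1** *Given $n$, $c$ and $K$, there exist $\delta\in(0,c/4]$ and $A\ge1$ such that every $(c,K,\delta)$-chain in $\mathbb R^n$ satisfies $\sum_j t_j\le At_0$.*

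*Proof* We use a rescaling argument in the spirit of dimension reduction in geometric measure theory. To *normalize a chain at $p$* is to form the chain

$$\Big(\frac{y_{p+j}-y_p}{t_p},\ \frac{w_{p+j}-y_p}{t_p},\ \frac{t_{p+j}}{t_p},\ u\mapsto\frac{\ell_{p+j}(y_p+t_pu)}{t_p}\Big)_{j\ge0}.$$

It has the same parameters, and its gradients are $\nu_{p+j}$. In a normalized chain, $t_j\le K^j$, $\|y_j\|\le jK^j$, and $0<\ell_j(y_j)\le\ell_j(w_j)+t_j\le t_j$. Hence, by a diagonal argument, every sequence of normalized chains whose lengths are infinite or tend to infinity has a termwise convergent subsequence. If all the limits of the numbers $t_j$ are positive, the limit is again a chain.

We first claim that *there is no infinite $(c,K,0)$-chain with $\inf_jt_j>0$*. The proof is by induction on $n$. For $n=0$, conditions (C1) and (C2) are incompatible. Let $n\ge1$, suppose that such a chain exists, and translate it so that $w_0=0$. By (C1) and (C2),

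$$\langle\nu_j,y_j\rangle=\ell_j(y_j)-\ell_j(0)\ge ct_j\quad\text{for all }j. \tag{6}$$

For $i<j$ we have $\|y_i-y_j\|\ge\ell_i(y_i)-\ell_i(y_j)\ge ct_i$. The points are thus uniformly separated, so $\|y_j\|\to\infty$.

There are infinitely many $p$ such that $t_p\le2t_j$ for all $j\ge p$: given $p_0$, take $p\ge p_0$ with $t_p\le2\inf_{j\ge p_0}t_j$. Along a subsequence of these indices, $y_p/\|y_p\|$ tends to a unit vector $z$, and the chains normalized at $p$ converge termwise. The limit is an infinite $(c,K,0)$-chain $(\hat y_j,\hat w_j,\hat t_j,\hat\ell_j)$ with $\hat t_j\ge1/2$. Denote its gradients by $\hat\nu_j$.

For fixed $i$, dividing $\ell_i(y_p)\le0$ by $\|y_p\|$ and passing to the limit gives $\langle\nu_i,z\rangle\le0$. As this holds for all $i$, we obtain $\langle\hat\nu_j,z\rangle\le0$ for all $j$. Together with (6), it also yields

$$\frac{ct_p}{\|y_p\|}\le\Big\langle\nu_p,\frac{y_p}{\|y_p\|}-z\Big\rangle\to0.$$

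Because $\|y_{p+j}-y_p\|\le jK^jt_p$, it follows that $y_{p+j}/\|y_p\|\to z$ for each fixed $j$. Now (6) gives $\langle\hat\nu_j,z\rangle\ge0$. Therefore every $\hat\nu_j$ is orthogonal to $z$.

Projecting all the points $\hat y_j$ and $\hat w_j$ orthogonally onto $z^\perp$ preserves the values of the functions $\hat\ell_i$ and increases no distance. This produces a chain of the excluded kind in dimension $n-1$, and the claim follows.

Next, there is an integer $M\ge4/c$ such that every $(c,K,1/M)$-chain indexed by $0,\dots,M$ has a term with $t_j\le t_0/2$. Otherwise, a termwise limit of normalized counterexamples as $M\to\infty$ would contradict the claim.

Put $\delta:=1/M$ and take any $(c,K,\delta)$-chain. Set $j_0=0$ and, as long as $j_r+M$ is an index, choose $j_{r+1}\in(j_r,j_r+M]$ with $t_{j_{r+1}}\le t_{j_r}/2$. This divides the chain into blocks of at most $M$ terms. In the block that starts at $j_r$, each $t_j$ is at most $K^M2^{-r}t_0$. The lemma follows with $A:=2MK^M$. ∎

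## 3 Proposed method and its local convergence analysis

We use the inexact projections of [8, Definition 2].

**Definition 3** For $y\in\mathbb R^n$, $x\in C$ and $\theta\ge0$, the set of *feasible inexact projections* of $y$ is

$$P_C(y,x,\theta):=\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all }z\in C\}.$$

This set contains $P_C(y)$, so it is nonempty.

**Lemma 2** *If $w\in P_C(y,x,\theta)$ and $z\in C$, then*

$$\max\{\|w-z\|,\|w-y\|\}\le\|y-z\|+\sqrt\theta\,\|y-x\|.$$

*Proof* We have

$$\langle y-w,z-w\rangle=\|z-w\|^2+\langle y-z,z-w\rangle=\|y-w\|^2+\langle y-w,z-y\rangle.$$

Thus both $\xi=\|w-z\|$ and $\xi=\|w-y\|$ satisfy $\xi^2\le\xi\|y-z\|+\theta\|y-x\|^2$, which implies the bound. ∎

---

**Newton-InexP method with cuts**

**Step 0.** Choose $x_0\in C$ and $\tilde\theta\in(0,1)$. Set $J_0=\emptyset$ and $k=0$.

**Step 1.** If $f(x_k)+F(x_k)\ni0$, **stop**. Otherwise, put $v_k(y):=\max\big(\{0\}\cup\{\ell_i(y):i\in J_k\}\big)$ and let $y_k$ be any minimizer over $\Omega$ of

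$$\psi_k(y):=R_{x_k}(y)+v_k(y)^{6/5}+\|y-x_k\|^{9/5}.$$

**Step 2.** Choose $\theta_k\in[0,\tilde\theta]$. If $y_k\in C$, set $x_{k+1}=y_k$. Otherwise, take any $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.

**Step 3.** Put $s_k:=\|y_k-x_k\|$, $t_k:=\|y_k-x_{k+1}\|$ and $\lambda_k:=\max\{\theta_k,s_k\}^{1/4}$. If $t_k\le\lambda_ks_k$, set $J_{k+1}=J_k$. Otherwise, set $J_{k+1}=J_k\cup\{k\}$ and store the cut

$$\ell_k(y):=\langle\nu_k,y-x_{k+1}\rangle-\frac{\theta_ks_k^2}{t_k},\qquad \nu_k:=\frac{y_k-x_{k+1}}{t_k}.$$

**Step 4.** Increase $k$ by one and return to **Step 1**.

---

Let $J:=\bigcup_kJ_k$ and $c:=1-\sqrt{\tilde\theta}$. For $k\in J$ we have $t_k^2>\sqrt{\theta_k}\,s_k^2$, and hence $\theta_ks_k^2/t_k\le\sqrt{\theta_k}\,t_k$. Together with Definition 3, this gives

$$\ell_k\le0\ \text{ on }C,\qquad \ell_k(y_k)\ge ct_k,\qquad \ell_k(x_{k+1})\ge-\lambda_kt_k\qquad(k\in J). \tag{7}$$

**Remark 2** Step 1 involves $C$ only through the stored cuts, but it asks for a global minimizer. The function $\psi_k$ is convex when $F$ has convex graph, as for systems of equalities and inequalities. The tolerance $\theta_k$ may be chosen after $y_k$ is known. If $x_k\in X$, then $x_k$ is the only minimizer of $\psi_k$. We may therefore ignore the stopping test and regard every sequence as infinite.

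We now state our main result.

**Theorem 1** *Let $f$, $F$ and $C$ be as in (1), let $x_*\in X$, and let $\tilde\theta\in(0,1)$. Assume that there are $a,L>0$ and $\kappa\ge1$ such that $B_a[x_*]\subset\Omega$, $f'$ is $L$-Lipschitz on $B_a[x_*]$, and (3) holds.*

*Then there exist $\Gamma\ge1$, $q\in(0,1)$ and $N\in\mathbb N$, depending only on $(n,\kappa,\tilde\theta)$, and $r_*>0$, depending also on $(a,L)$, with the following property. For every $x_0\in C\cap B_{r_*}(x_*)$ the method is well defined, and every sequence $\{x_k\}$ it generates converges to some $\bar x\in X$, with*

$$\|x_k-\bar x\|\le\Gamma q^{k-i}\min\{d(x_i,X),\|y_i-x_i\|\},\qquad 0\le i\le k. \tag{8}$$

*Moreover:*

*(i) If $\theta_k\to0$, then $\|x_{k+N}-\bar x\|=o(\|x_k-\bar x\|)$.*

*(ii) If $\theta_k\le(k+1)^{-\alpha}$ for some $\alpha>0$ and all $k$, then there are $\Gamma_1,\gamma>0$, depending only on $(n,\kappa,\tilde\theta,\alpha)$, such that*

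$$\|x_k-\bar x\|\le\Gamma_1\,k^{-\gamma k}\,d(x_0,X),\qquad k=1,2,\dots.$$

*(iii) If $C$ is semialgebraic and $\theta_k\le\|y_k-x_k\|$ for all $k$, then $\|x_{k+N}-\bar x\|=O(\|x_k-\bar x\|^{1+\tau})$ for some $\tau>0$ depending on $C$ and $\bar x$.*

*(iv) If $\|y-x_*\|\le\kappa R(y)$ for all $y\in B_a[x_*]$, then $\bar x=x_*$ and*

$$\|x_{k+1}-x_*\|\le\sqrt{\theta_k}\,\|x_k-x_*\|+10\kappa L\|x_k-x_*\|^2,\qquad k=0,1,\dots.$$

*(v) If $L_{f+F}(x_*,\cdot)$ is metrically regular at $x_*$ for $0$, then $r_*$ can be reduced so that every $y_k$ satisfies (2).*

**Remark 3** Suppose that $L_{f+F}(x_*,\cdot)$ is strongly metrically regular at $x_*$ for $0$, with constant $\kappa'$. By (4), for $y$ near $x_*$,

$$\|y-x_*\|\le\kappa'R_{x_*}(y)\le\kappa'R(y)+\tfrac12\|y-x_*\|.$$

Hence (3) and the hypotheses of (iv) and (v) hold for suitable $\kappa$ and $a$, whatever $C$ is. The method is then Newton-InexP with the unique Newton point near $x_*$. Thus, apart from its explicit radius and constants, the strongly regular part of [8, Theorem 2] is recovered, with $\sqrt{\theta_k}$ in place of $\sqrt{2\theta_k}$ and $\tilde\theta<1$ in place of $\tilde\theta<1/2$. The hypothesis of (iv) is essentially the semistability of Bonnans [5].

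The existence statement in [8, Theorem 2] does not assume (3), and is not a consequence of Theorem 1. Proposition 1 below shows that, in its setting, (3) is necessary for (8).

Until the end of Sect. 3.1, the general assumptions of Theorem 1 are in force. Define

$$\bar\lambda:=\tilde\theta^{1/4},\qquad q_0:=\Big(1-\frac{1-\bar\lambda}{64\kappa^2}\Big)^{5/9},\qquad K:=1+\frac{12\kappa}{1-q_0}.$$

Let $\delta$ and $A$ be given by Lemma 1 for $n$, $c$ and $K$. Fix $\varepsilon>0$ such that

$$5\varepsilon\le a,\quad 2\varepsilon\le\tilde\theta,\quad L(2\varepsilon)^{1/5}\le\frac{1-\bar\lambda}2,\quad 4\kappa\varepsilon^{4/5}\le1,\quad 16\kappa^{3/2}(2\varepsilon)^{1/4}\le\delta, \tag{9}$$

and put

$$\Lambda:=\frac{1+12\kappa A}{1-q_0},\qquad r_*:=\frac{\varepsilon}{1+4\Lambda},\qquad q:=1-\frac1\Lambda,\qquad\Gamma:=16\kappa\Lambda.$$

We write $e_k:=d(x_k,X)$ and $\mu_k:=(\inf\psi_k)^{5/9}$. The first lemma concerns a single iteration.

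**Lemma 3** *If $\|x_k-x_*\|\le\varepsilon$, then $\psi_k$ attains its minimum, and for all admissible $y_k$ and $x_{k+1}$:*

*(a) $s_k\le\mu_k\le2e_k\le8\kappa s_k$ and $\max\{t_k,\|x_{k+1}-x_k\|\}\le2s_k$;*

*(b) $v_k(y_k)\le\delta\lambda_ks_k$ and $e_{k+1}\le3\kappa\max\{t_k,\lambda_ks_k\}$;*

*(c) if $k\notin J$, then $\mu_{k+1}\le q_0\mu_k$.*

*Proof* By (9), $L\xi^2\le\frac12(1-\bar\lambda)\xi^{9/5}$ for $0\le\xi\le2\varepsilon$. Let $z\in X$ be nearest to $x_k$. Then $z\in B_{2\varepsilon}[x_*]$, and $v_k(z)=0$ by (7). Hence (4) gives

$$\psi_k(z)\le e_k^{9/5}+\tfrac L2e_k^2\le2e_k^{9/5}. \tag{10}$$

The sublevel set $\{\psi_k\le\psi_k(z)\}$ lies in $B_{2e_k}[x_k]\subset B_{3\varepsilon}[x_*]$. By lower semicontinuity, a minimizer exists. Every minimizer satisfies $s_k\le\mu_k\le2e_k$ and, by (4) and (10),

$$v_k(y_k)\le2e_k^{3/2},\qquad R(y_k)\le R_{x_k}(y_k)+\tfrac L2s_k^2\le\psi_k(y_k)\le2e_k^{9/5}. \tag{11}$$

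Since $d(y_k,C)\le s_k$, conditions (3) and (9) yield

$$e_k\le s_k+\kappa\big(2e_k^{9/5}+s_k\big)\le2\kappa s_k+e_k/2.$$

Thus $e_k\le4\kappa s_k$. Lemma 2 with $z=x_k$ completes the proof of (a).

By (a) and (9),

$$2e_k^{9/5}\le2e_k^{3/2}\le16\kappa^{3/2}s_k^{3/2}\le\delta s_k^{5/4}\le\delta\lambda_ks_k.$$

Together with (11), this proves the first part of (b) and shows that $R(y_k)\le\lambda_ks_k$. Since $d(y_k,C)\le t_k$, (3) gives $e_{k+1}\le t_k+\kappa(\lambda_ks_k+t_k)$, which proves the second part.

Finally, let $k\notin J$. Then $v_{k+1}=v_k$ and $t_k\le\bar\lambda s_k$. As $x_{k+1}\in B_{5\varepsilon}[x_*]$, two applications of (4) give $R_{x_{k+1}}(y_k)\le R_{x_k}(y_k)+Ls_k^2$. Therefore

$$\psi_{k+1}(y_k)\le\psi_k(y_k)-(1-\bar\lambda)s_k^{9/5}+Ls_k^2\le\psi_k(y_k)-\tfrac12(1-\bar\lambda)s_k^{9/5}.$$

Because $\psi_k(y_k)\le2(4\kappa s_k)^{9/5}\le32\kappa^2s_k^{9/5}$, item (c) follows. ∎

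Lemma 3 gives no decrease at the iterations that store a cut. These iterations are controlled collectively by Lemma 1.

**Lemma 4** *If $x_0\in C\cap B_{r_*}(x_*)$, then the method is well defined, and every generated sequence stays in $B_\varepsilon[x_*]$ and converges to some $\bar x\in X$. Moreover, (8) holds and $s_k\le q^k$ for all $k$.*

*Proof* Suppose that $x_0,\dots,x_k\in B_\varepsilon[x_*]$, so that Lemma 3 applies to the iterations $0,\dots,k$. We claim that

$$\sum_{l=i}^k\mu_l\le\Lambda\mu_i,\qquad 0\le i\le k. \tag{12}$$

If $J\cap[i,k]=\emptyset$, this follows from Lemma 3(c). Otherwise, let $j_0<\dots<j_p$ be the elements of $J\cap[i,k]$, and put $j_{p+1}:=k$. By Lemma 3, $\mu_l\le6\kappa q_0^{\,l-j_r-1}t_{j_r}$ for $j_r<l\le j_{r+1}$. Hence

$$\sum_{l=i}^{j_0}\mu_l\le\frac{\mu_i}{1-q_0},\qquad\sum_{j_r<l\le j_{r+1}}\mu_l\le\frac{6\kappa\,t_{j_r}}{1-q_0}\quad(0\le r\le p). \tag{13}$$

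For $r<p$, Lemma 3(a) now gives $t_{j_{r+1}}\le2\mu_{j_{r+1}}\le Kt_{j_r}$ and

$$\|y_{j_{r+1}}-y_{j_r}\|\le t_{j_r}+2\sum_{j_r<l\le j_{r+1}}\mu_l\le Kt_{j_r}.$$

Thus the sequence $(y_j,x_{j+1},t_j,\ell_j)$, $j=j_0,\dots,j_p$, satisfies (C4). It satisfies (C1) and (C2) by (7). It satisfies (C3) by Lemma 3(b), because $\lambda_js_j<t_j$ for $j\in J$. Lemma 1 therefore yields

$$\sum_{r=0}^pt_{j_r}\le At_{j_0}\le2A\mu_{j_0}\le2A\mu_i,$$

and (12) follows from (13).

Taking $i=0$ in (12), we obtain

$$\|x_{k+1}-x_*\|\le\|x_0-x_*\|+2\Lambda\mu_0\le(1+4\Lambda)\|x_0-x_*\|<\varepsilon.$$

By induction, the sequence is well defined and stays in $B_\varepsilon[x_*]$, and (12) holds for all $k$.

The tails $T_i:=\sum_{l\ge i}\mu_l$ satisfy $T_i\le\Lambda\mu_i$, so $T_{i+1}=T_i-\mu_i\le qT_i$. Since $\|x_{l+1}-x_l\|\le2\mu_l$, the sequence converges to a point $\bar x$, and

$$\|x_k-\bar x\|\le2T_k\le2\Lambda q^{k-i}\mu_i\qquad(i\le k).$$

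By Lemma 3(a), this gives (8), and $e_k\le4\kappa\mu_k\to0$ gives $\bar x\in X$. Finally, $s_k\le T_k\le2\Lambda r_*q^k\le q^k$. ∎

Put $\Delta_k:=\|x_k-\bar x\|$. From (8) and Lemma 3(a),

$$\Delta_i\le\Gamma\Delta_k,\qquad s_i\le2\Gamma\Delta_k,\qquad t_i\le4\Gamma\Delta_k\qquad(i\ge k). \tag{14}$$

The next lemma is the source of the multi-step rates.

**Lemma 5** *There exist $N\in\mathbb N$ and $D>0$, depending only on $(n,\kappa,\tilde\theta)$, such that every sequence in Lemma 4 admits numbers $\eta_i\in[0,1]$ with the following properties:*

*(a) $\eta_i=0$ for $i\notin J$, and $\eta_i\le d(\nu_i,N_C(\bar x))$ for $i\in J$;*

*(b) for each $\eta\in(0,1]$, at most $N(3/\eta)^n$ indices satisfy $\eta_i>\eta$;*

*(c) $\Delta_{k+N}\le D\,\Delta_k\max_{k\le i<k+N}(\lambda_i+\eta_i)$ for all $k$.*

*Proof* Let $H:=4\kappa\Gamma$. By (8) and Lemma 3(b), $\Delta_l\le\Gamma e_{j+1}\le3\kappa\Gamma\max\{t_j,\lambda_js_j\}$ for $l>j$. Hence

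$$\Delta_l\le H\max\{t_j,\lambda_js_j\}\quad(l>j),\qquad\|y_j-\bar x\|\le Ht_j\quad(j\in J). \tag{15}$$

Choose $N$ so that the unit sphere can be partitioned into $N-1$ cells of diameter at most $c/(4H)$. Write $i\prec j$ if $i,j\in J$, $i<j$, and $\nu_i$ and $\nu_j$ lie in the same cell. Put $\eta_i:=0$ for $i\notin J$, and

$$\eta_i:=\min\Big\{d(\nu_i,N_C(\bar x)),\ \inf_{l:\,i\prec l}\|\nu_i-\nu_l\|\Big\}\qquad(i\in J),$$

where $\inf\emptyset=+\infty$. Then $\eta_i\le1$ and (a) holds. Within one cell, the normals of the indices with $\eta_i>\eta$ are pairwise more than $\eta$ apart. Comparing volumes, there are at most $(1+2/\eta)^n$ of them. This proves (b).

For $i\in J$, write $\ell_i(y)=\langle\nu_i,y-\bar x\rangle-h_i$, where $h_i\ge0$ by (7). If $i\prec j$, then (7), Lemma 3(b), the bound $\delta\le c/4$ and (15) give

$$\tfrac34ct_j\le\ell_j(y_j)-\ell_i(y_j)=h_i-h_j+\langle\nu_j-\nu_i,y_j-\bar x\rangle\le h_i-h_j+\tfrac14ct_j.$$

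Thus

$$h_i-h_j\ge ct_j/2\qquad(i\prec j). \tag{16}$$

Now let $j$ be the first index with $i\prec j$. For every $l$ with $i\prec l$, (16) gives $h_l\le h_j$. Moreover, $\ell_l(x_{i+1})-\ell_i(x_{i+1})\le\lambda_it_i$ by (7). Using (15), we obtain

$$h_i-h_j\le h_i-h_l\le\lambda_it_i+\langle\nu_i-\nu_l,x_{i+1}-\bar x\rangle\le(\lambda_i+H\|\nu_i-\nu_l\|)t_i.$$

Similarly, every $\nu\in N_C(\bar x)$ satisfies $\langle\nu,x_{i+1}-\bar x\rangle\le0$, so

$$h_i-h_j\le h_i\le\lambda_it_i+\langle\nu_i-\nu,x_{i+1}-\bar x\rangle\le(\lambda_i+H\|\nu_i-\nu\|)t_i.$$

Combining these two estimates with (16) yields

$$t_j\le(2H/c)(\lambda_i+\eta_i)t_i. \tag{17}$$

Consider the indices $k,\dots,k+N-1$. If one of them, say $i$, is not in $J$, then (14) and (15) give $\Delta_{k+N}\le H\lambda_is_i\le2H\Gamma\lambda_i\Delta_k$. Otherwise, two of their normals lie in the same cell, so (17) holds for some pair $i<j$ among them. Then

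$$\Delta_{k+N}\le Ht_j\le(8H^2\Gamma/c)(\lambda_i+\eta_i)\Delta_k.$$

In both cases, (c) holds with $D:=8H^2\Gamma/c$. ∎

### 3.1 Proof of Theorem 1

*Proof* Well-definedness, convergence and (8) were proved in Lemma 4.

(i) We have $\lambda_i\to0$, and $\eta_i\to0$ by Lemma 5(b). The assertion follows from Lemma 5(c).

(ii) By Lemma 4, $\lambda_i\le\max\{(i+1)^{-\alpha/4},q^{i/4}\}$. Put $p:=\max\{n,4/\alpha\}$. By this bound, Lemma 5(b) and $\lambda_i+\eta_i\le2$, there is $M$, depending only on $(n,\kappa,\tilde\theta,\alpha)$, such that

$$\#\{i:\lambda_i+\eta_i>\eta\}\le(M/\eta)^p\qquad\text{for all }\eta>0.$$

Let $j:=\lfloor k/N\rfloor$, and consider the maxima of $\lambda_i+\eta_i$ over the first $j$ disjoint blocks of $N$ consecutive indices. By the last inequality, the $l$th largest of these maxima is at most $Ml^{-1/p}$. Hence Lemma 5(c), (8) and (14) give

$$\Delta_k\le\Gamma\Delta_{jN}\le\Gamma^2(DM)^j(j!)^{-1/p}e_0.$$

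By Stirling's formula, the logarithm of $(DM)^j(j!)^{-1/p}$ is $-(1+o(1))\,k\log k/(pN)$. This proves (ii) with $\gamma:=1/(2pN)$.

(iii) For $h\ge0$, define

$$\omega(h):=\max\big\{d(\nu,N_C(\bar x)):\ \|\nu\|\le1,\ \langle\nu,z-\bar x\rangle\le h\ \text{ for all }z\in C\big\}.$$

By compactness, $\omega(h)\to\omega(0)=0$ as $h\downarrow0$. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A semialgebraic function of one variable that tends to $0$ as $h\downarrow0$ is $O(h^{\tau_0})$ for some $\tau_0>0$; see [4, Chap. 2].

Let $i\in J$ with $i\ge k$. For $z\in C$, (7) and (14) give

$$\langle\nu_i,z-\bar x\rangle\le t_i+\Delta_{i+1}\le5\Gamma\Delta_k.$$

By Lemma 5(a), $\eta_i\le\omega(5\Gamma\Delta_k)$ for all $i\ge k$. Also, $\lambda_i=s_i^{1/4}\le(2\Gamma\Delta_k)^{1/4}$. Lemma 5(c) now gives (iii) with $\tau:=\min\{\tau_0,1/4\}$.

(iv) Here $X\cap B_a[x_*]=\{x_*\}$, so $\bar x=x_*$ and $e_k=\|x_k-x_*\|$. Put $\zeta:=\|y_k-x_*\|$, so that $|s_k-e_k|\le\zeta$. By (10) and the convexity of $\xi\mapsto\xi^{9/5}$,

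$$R_{x_k}(y_k)\le e_k^{9/5}-s_k^{9/5}+\tfrac L2e_k^2\le2e_k^{4/5}\zeta+\tfrac L2e_k^2.$$

Using (4), (9) and $s_k\le2e_k$, we obtain $\zeta\le\kappa R(y_k)\le\zeta/2+\frac52\kappa Le_k^2$. Thus $\zeta\le5\kappa Le_k^2$. Lemma 2 with $z=x_*$ gives $\|x_{k+1}-x_*\|\le\zeta+\sqrt{\theta_k}(e_k+\zeta)$, which proves (iv).

(v) Let $G:=L_{f+F}(x_*,\cdot)$ be metrically regular with constant $\kappa'$. We may decrease $\varepsilon$, since (9) is preserved. Write $L_{f+F}(x_k,y)=G(y)+g(y)$, where

$$g(y):=f(x_k)+f'(x_k)(y-x_k)-f(x_*)-f'(x_*)(y-x_*).$$

The function $g$ is $L\varepsilon$-Lipschitz, and $\|g(y_k)\|\le\frac L2(s_k^2+\|y_k-x_*\|^2)\le7L\varepsilon^2$.

Suppose that $\varrho:=R_{x_k}(y_k)=d(-g(y_k),G(y_k))$ is positive. By (11), $\varrho\le2\varepsilon^{9/5}$. If $\varepsilon$ is small enough, independently of $k$, metric regularity provides $y'$ such that

$$-g(y_k)\in G(y'),\qquad\|y'-y_k\|\le2\kappa'\varrho\le\varepsilon.$$

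Then $R_{x_k}(y')\le\|g(y')-g(y_k)\|\le2\kappa'L\varepsilon\varrho$. The function $v_k$ is $1$-Lipschitz and vanishes at $x_k$. Hence the sum of the last two terms of $\psi_k$ is Lipschitz on $B_{3\varepsilon}[x_k]$ with constant $3(3\varepsilon)^{1/5}$. Consequently,

$$\psi_k(y')\le\psi_k(y_k)-\varrho+2\kappa'\varrho\big(L\varepsilon+3(3\varepsilon)^{1/5}\big).$$

For small $\varepsilon$, this contradicts the minimality of $y_k$. So $\varrho=0$, and (2) holds because $F(y_k)$ is closed. ∎

### 3.2 Sharpness of Theorem 1

We first show that the error bound cannot be weakened if $f+F$ is metrically subregular. By Remark 1, this covers the setting of [8]. The argument parallels the necessity results for alternating projections in [17].

**Proposition 1** *Let $f'$ be Lipschitz continuous near $x_*\in X$, and let $f+F$ be metrically subregular at $x_*$ for $0$. Suppose that, for some $\Gamma$, every $x_0\in C$ near $x_*$ is the starting point of a sequence of the method that satisfies (8) with some $\bar x\in X$. Then (3) holds for some $\kappa$ and $a$.*

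*Proof* Take $z\in S$ near $x_*$ and put $x_0:=P_C(z)$. As in (10), $\psi_0(z)\le2d(z,C)^{9/5}$, so $s_0\le2d(z,C)$. Now (8) with $i=k=0$ gives $d(z,X)\le(1+2\Gamma)d(z,C)$. This is (5), and Remark 1 applies. ∎

**Example 1** Choosing the shortest Newton step is not enough, even under (3) and metric regularity. The following is a variant of an example in [11]. In $\mathbb R^2$, let

$$S=\{0\}\cup\{4^{-i}(2,1):i\ge0\},\qquad C=\mathbb R\times\{0\},\qquad f(x)=-x,\qquad F\equiv S.$$

Then $L_{f+F}(x,y)=S-y$, which is metrically regular in $y$ with constant $1$. Since $\|z\|=\sqrt5\,d(z,C)$ for $z\in S$, Remark 1 gives (3) at $x_*=0$. The Newton point nearest to $x_0=4^{-i}(2,0)$ is $4^{-i}(2,1)$, whose exact projection is $x_0$ again.

**Example 2** The tolerance $\theta_k\equiv1$ cannot be allowed. Let $f(x)=x-x^2$, $F\equiv\{0\}$ and $C=[0,\infty)$, so that strong metric regularity holds at $x_*=0$. For small $x_0>0$, the convex function $\psi_0$ is minimized at the Newton point $y_0=-x_0^2/(1-2x_0)<0$. For $z\ge0$,

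$$(y_0-x_0)(z-x_0)\le(x_0-y_0)x_0\le(x_0-y_0)^2.$$

Thus $x_1=x_0$ is admissible, no cut is stored, and the sequence may remain at $x_0$.

For exact projections, [8, Theorem 2] provides Newton points that yield quadratic convergence. The next theorem shows that, in general, they cannot be found from the observed projections. The proof is a resisting oracle construction in the sense of [18].

Let $f(u,v)=v$ on $\mathbb R^2$ and $F\equiv\{0\}$. Metric regularity holds, and (2) means that $y_k\in\mathbb R\times\{0\}$. A *selection rule* is any sequence of maps $\Phi_k:(\mathbb R^2)^{k+1}\to\mathbb R\times\{0\}$.

**Theorem 2** *Let $f$ and $F$ be as above, $\rho>0$ and $x_0=(0,\rho)$. For every selection rule there is a closed convex set $C\ni x_0$ with the following properties. Problem (1) has a unique solution $x_*$, we have $\|x_0-x_*\|\le\sqrt2\rho$, and (3) holds on all of $\mathbb R^2$ with $\kappa=4$. Moreover, the sequence $x_{k+1}=P_C(\Phi_k(x_0,\dots,x_k))$ satisfies*

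$$\|x_k-x_*\|\ge(9k)^{-2k}\|x_0-x_*\|,\qquad k=1,2,\dots.$$

*Proof* Put $b_0:=0$ and $\rho_0:=\rho$. For $j\ge1$, let $\rho_j:=\rho_{j-1}/(81j^2)$ and $\sigma_j:=(j+1)/(2j)$.

Given $x_0,\dots,x_{j-1}$, write $(u_j,0):=\Phi_{j-1}(x_0,\dots,x_{j-1})$. Choose the sign in $b_j:=b_{j-1}\pm\rho_{j-1}/2$ so that $|u_j-b_j|\ge\rho_{j-1}/2$. Define

$$\varphi_j(u):=\sigma_j(|u-b_j|-\rho_j),\qquad g_j:=\max_{1\le i\le j}\varphi_i,\qquad x_j:=P_{\operatorname{epi}g_j}(u_j,0).$$

Finally, let $g:=\sup_j\varphi_j$ and $C:=\operatorname{epi}g$.

We have $|b_l-b_j|\le\rho_j$ for $l\ge j$, so $b_j$ converges to some $b$ with $|b-b_j|\le\rho_j$. Since $\varphi_j(u)\le|u-b|$ and $\varphi_j(u)\to|u-b|/2$,

$$\tfrac12|u-b|\le g(u)\le|u-b|. \tag{18}$$

Hence $x_0\in C$, the only solution is $x_*=(b,0)$, and $\|x_0-x_*\|\le\sqrt2\rho$. For $y=(u,v)$ and $w=P_C(y)$, (18) gives $\|w-x_*\|\le\sqrt5\,w_2\le\sqrt5\,(|v|+d(y,C))$. This yields (3) with $\kappa=4$.

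It remains to show that $x_j=P_C(u_j,0)$ and to bound the error. Note that $\sigma_j-\sigma_{j+1}\ge1/(4j^2)$ and $\sigma_j+\sigma_{j+1}\le2$. Thus, if $|u-b_j|\ge8j^2\rho_j$ and $l>j$, then

$$\varphi_l(u)\le\sigma_{j+1}(|u-b_j|+\rho_j)\le\varphi_j(u).$$

Therefore $g(u)=g_j(u)$ whenever $|u-b_j|\ge8j^2\rho_j$.

Let $w:=P_C(u_j,0)$. The upper bound in (18) gives $|w_1-u_j|\le d((u_j,0),C)\le|u_j-b|/\sqrt2$. Hence

$$|w_1-b|\ge\tfrac14|u_j-b|\ge\tfrac14\big(\tfrac12\rho_{j-1}-\rho_j\big)>9j^2\rho_j.$$

In particular, $|w_1-b_j|>8j^2\rho_j$, so $C$ and $\operatorname{epi}g_j$ coincide near $w$. The point $w$ is therefore a local minimizer of the distance to $(u_j,0)$ over $\operatorname{epi}g_j$, and by convexity $w=x_j$. Finally, $\|x_j-x_*\|>9\rho_j\ge9\rho(9j)^{-2j}$. ∎

For small $\rho$, Theorem 1(v) shows that our method with $\theta_k\equiv0$ acts as a selection rule on these problems. The constants in Theorem 1(ii) do not depend on $C$. Hence the method attains the optimal worst-case rate $k^{-\Theta(k)}$ among selection rules. Theorem 2 makes no claim about methods that access $C$ in other ways.

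## 4 Application

Let $U,C\subset\mathbb R^n$ be closed convex sets and let $h:\mathbb R^n\to\mathbb R^n$. The constrained variational inequality problem [6] is

$$x\in C,\qquad h(x)+N_U(x)\ni0. \tag{19}$$

If $U$ is polyhedral, metric regularity of the linearization implies strong metric regularity [9]. In that case [8, Theorem 2] applies only at points that are isolated solutions even without the constraint $x\in C$. For affine data, Theorem 1 removes this restriction.

**Theorem 3** *Let $h$ be affine, let $U$ and $C$ be convex polyhedra, and let $x_*$ be any solution of (19). Then the general assumptions of Theorem 1 hold with $f=h$ and $F=N_U$. In particular, for each $\tilde\theta\in(0,1)$, every sequence of the method started in $C$ close enough to $x_*$ converges to a solution and satisfies (8) and items (i)–(iii).*

*Proof* By Robinson's theorem [24], a mapping whose graph is a finite union of convex polyhedra is metrically subregular at every point of its graph. This applies to

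$$G(y):=(h(y)+N_U(y))\times(y-C).$$

Since $G^{-1}(0)=X$ and $d(0,G(y))\le R(y)+d(y,C)$, condition (3) follows. Moreover, $h'$ is constant and $C$ is semialgebraic. ∎

No monotonicity of $h$ is required. By the reformulation in [8, Example 2], Theorem 3 also covers split variational inequality problems with affine mappings and polyhedral sets.

## 5 Conclusions

Using the cuts supplied by feasible inexact projections, we obtained local convergence of every generated sequence under an error bound and a Lipschitz derivative. The result holds for any set-valued part with closed graph and for tolerances with supremum below one. Under metric regularity, the error bound is also necessary for the estimate (8). Polynomially decaying tolerances give the rate $k^{-\gamma k}$, which deterministic selection rules cannot improve in the worst case except for the value of $\gamma$.

The method keeps all stored cuts and requires a global minimizer of its subproblem. It would be useful to have a limited-memory version, as well as explicit constants in Lemma 1, which would give an explicit convergence radius.
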